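# Three Regret Regimes in Online Network Revenue Management with Stock-Outs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer prices several products from a finite menu, learns demand as it sells, and keeps selling after some products run out. We determine, instance by instance, what the learning costs. Inventories are proportional to the season length $T$, demand is bounded and observed, customers do not substitute after a stock-out, and an in-stock product cannot be withdrawn on its own. Call an instance *regular* if its fluid problem has a unique nondegenerate solution. For every network and all interior mean demands, almost all prices and inventories give a regular instance. A rank test on the fluid solution sorts regular instances into three classes. One algorithm, which is not told the class, has regret at most $(\log T)^{1+o(1)}$ on the first, $O(\sqrt T)$ on the second and $O(T^{2/3})$ on the third. The last two rates are optimal: with Bernoulli demand, no policy improves on them throughout any neighborhood of the instance. All three classes occur when two colors of one style share a price.

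*Key words:* network revenue management, demand learning, stock-outs, markdown pricing, regret classification

## 1. Introduction

A selling season seldom ends when the first item sells out. A style stays on sale after its most popular color is gone, and the remaining colors may then be marked down. The model of Ferreira, Simchi-Levi and Wang (2018) has both of these features. Their Remark 2 describes colors that share a price, and their Remark 5 notes that selling continues after a resource is depleted.

In such a model the order of prices matters. A deep markdown may be harmless once the popular color is gone and expensive before then. The retailer may therefore have to commit to early prices before it can cheaply test the later ones. In some instances this difficulty dominates the regret, and in others it is absent. We give a test that tells them apart, for any network and any finite menu.

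### 1.1. Literature Review

Gallego and van Ryzin (1997) introduced the deterministic benchmark for network pricing. For unknown demand and a finite menu, Besbes and Zeevi (2012) obtain regret $\tilde O(T^{2/3})$ by exploring first. Badanidiyuru et al. (2013) obtain $\tilde O(\sqrt T)$ for bandits with knapsacks, where the process ends as soon as one resource is exhausted. Simchi-Levi et al. (2019) adopt that stopping rule and discuss alternatives. Ferreira et al. (2018) state $O(\sqrt T)$ Bayesian bounds for Thompson sampling when selling continues; we return to these in Section 4.2.

The closest instance-dependent results are the logarithmic bounds of Flajolet and Jaillet (2015), Sankararaman and Slivkins (2021) and Li et al. (2021). They hold under nondegeneracy conditions, for seasons that end at the first stock-out. In our terms such a season has a single stage, so the two harder classes cannot arise.

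With known demand, Ma et al. (2021) show that a static single-item calendar should order its prices from high to low. Chen (2021) and Jia et al. (2021) study learning when actions are required to be monotone. Our retailer may change prices freely, and only the stock-outs are irreversible.

The form of our result is modeled on the classification of partial monitoring games (Bartók et al. 2014). The $T^{2/3}$ lower bound adapts the costly-observation argument of Cesa-Bianchi et al. (2006). Re-solving at geometrically shrinking intervals comes from Jasin and Kumar (2012).

### 1.2. Overview of Main Contribution

The optimal fluid plan passes through stages separated by stock-outs. We call a stock-out *exposed* if the durations left in the plan are too few to absorb all later demand shocks. For regular instances of the model in Section 2.1, we prove the following.

| Class | Optimal fluid plan | Regret near the instance |
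|---|---|---|
| I | No stock-out is exposed | at most $(\log T)^{1+o(1)}$ |
| II | Some stock-out is exposed, but no exposed one is directly followed by a new price vector | $\Theta(\sqrt T)$ |
| III | Some exposed stock-out is directly followed by a new price vector | $\Theta(T^{2/3})$ |

Regret is measured against the optimal dynamic policy that knows the demand distribution. The lower bounds use Bernoulli demand and hold even if the policy is told an arbitrarily small fixed neighborhood of the instance.

The class II lower bound needs a new argument. An informed retailer may itself fall short of the fluid value by order $\sqrt T$, so comparison with that value cannot isolate the cost of learning. We instead improve on any given learner directly. An informed retailer simulates the learner, postpones a few of its offers, and uses them to repair the learner's commitment just before the stock-out.

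## 2. Discrete Price Learning with Stock-Outs

### 2.1. Discrete Price Model

There are $N$ products, $M$ resources and $T$ periods. A unit of product $i$ consumes $a_{ij}\ge0$ units of resource $j$, and every product uses some resource. Resource $j$ starts with $c_jT$ units, where $c_j>0$ is fixed.

In each period the retailer offers one of $K$ price vectors $p_k=(p_{ik})_i$ with positive entries, or a shut-off price that produces no demand. Under $p_k$, a demand vector in $[0,1]^N$ is drawn independently of the past, from an unknown distribution with means $d_{ik}\in(0,1)$. The retailer observes the demand. *Bernoulli demand* means that the coordinates are independent Bernoulli variables.

Sales cannot exceed demand or stock. Demand for a product is lost only if one of its resources is at zero at the end of that period. Any fixed, known fulfillment rule with these properties is allowed. A product is *available* while all its resources have positive stock.

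### 2.2. Fluid Plans

Let $x_{k,W}\ge0$ be the fraction of the season in which $p_k$ is offered while the available set is $W\ne\emptyset$. We call $x$ a *plan* if it satisfies three conditions.

- **(P1)** $\sum_{k,W}x_{k,W}\le1$, and $\sum_{k,W}x_{k,W}\sum_{i\in W}a_{ij}d_{ik}\le c_j$ for every $j$.
- **(P2)** The sets $W$ in the support of $x$ are nested.
- **(P3)** If $W$ is in the support and $i\notin W$, then $i$ uses a resource whose constraint in (P1) is binding and which no product of $W$ uses.

The fluid problem is
$$\mathsf{FL}(d):\qquad V(d)=\max_{\text{plans }x}\ \sum_{k,W}\rho_{k,W}\,x_{k,W},\qquad \rho_{k,W}=\sum_{i\in W}p_{ik}d_{ik}.$$
Fix a chain of sets in (P2), and force a set of resources sufficient for (P3) to bind. The resulting plans form a polytope, so the feasible set is a finite union of polytopes.

An instance is **regular** if $\mathsf{FL}(d)$ has a unique optimal plan, and this plan has as many positive entries as binding constraints in (P1).

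**Proposition 1.** *For every consumption matrix and every $d\in(0,1)^{NK}$, the instance is regular for Lebesgue-almost every $(p,c)$.*

Fix a regular instance. Its optimal plan has *stages* $r=1,\dots,R$, with available sets $[N]=W_1\supsetneq\dots\supsetneq W_R$. Stage $r$ uses a set $\mathcal K_r$ of price vectors. Let $\mathcal B$ be the set of pairs $(k,W_r)$ with $k\in\mathcal K_r$, and write $x_{k,r}$ for $x_{k,W_r}$.

Let $\mathcal J$ be the set of binding constraints, which may include time. We use the following vectors in $\mathbb R^{\mathcal J}$.

- $\bar a_i$ lists the consumption $a_{ij}$ of product $i$, with $0$ in the time coordinate.
- $e_0$ is the unit vector for time if time binds, and $0$ otherwise.
- $b$ lists the right-hand sides in (P1).
- $b(t)$ lists the stocks and the time remaining after period $t$, so $b(0)=Tb$.

The pair $(k,W)$ has column $g_{k,W}=e_0+\sum_{i\in W}d_{ik}\bar a_i$. The columns in $\mathcal B$ form a square matrix $G(d)$. It is nonsingular, since otherwise the optimal plan could be moved in two opposite directions and would not be unique. The optimal plan is thus $x(d)=G(d)^{-1}b$.

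### 2.3. The Three Classes

For $r<R$, *stock-out $r$* is the passage from stage $r$ to stage $r+1$. It is **exposed** if
$$\sum_{s>r}|\mathcal K_s|\ <\ \dim\operatorname{span}\big(\{\bar a_i:i\in W_{r+1}\}\cup\{e_0\}\big).\tag{1}$$
The left side counts the durations that can still be adjusted. The right side counts the directions in which the remaining state can still move.

A regular instance is in

- **class I** if no stock-out is exposed;
- **class III** if some exposed stock-out $r$ has $\mathcal K_{r+1}\not\subseteq\mathcal K_1\cup\dots\cup\mathcal K_r$;
- **class II** otherwise.

### 2.4. Staged Learning

Put $L=\log T$ and $\omega=\log L$. The estimate $\hat d$ consists of the empirical means of all demand observed so far. Durations are rounded down.

**Algorithm 1 (Staged Learning).**

1. *Pilot.* Offer each price vector $\lceil L\omega\rceil$ times and solve $\mathsf{FL}(\hat d)$. Record the stages, binding constraints and class. Let $\eta$ be half the smallest positive entry of the solution. Run the applicable one of steps 2–4.
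2. *Class III.* Offer each vector $T^{2/3}$ more times and compute $\hat x=x(\hat d)$. For $r=1,\dots,R$, offer each $k\in\mathcal K_r$ for $T\hat x_{k,r}$ periods.
3. *Class II.* For $r=1,\dots,R$, offer each $k\in\mathcal K_r$ for $\eta T$ periods. Then compute $\hat x_{k,r}=x_{k,r}(\hat d)$, and offer each $k\in\mathcal K_r$ for $(\hat x_{k,r}-\eta)T$ further periods.
4. *Class I.* For $r=1,\dots,R$:
   - (a) Offer each $k\in\mathcal K_r$ for $\eta T$ periods.
   - (b) Compute $\hat y=G(\hat d)^{-1}b(t)$. If $\max_k\hat y_{k,r}>L\omega^r$, offer each $k\in\mathcal K_r$ for $\hat y_{k,r}/2$ periods and repeat (b).
   - (c) If $r<R$, offer $p_1$ until no product outside $W_{r+1}$ is available.
5. *Finish.* Offer the shut-off price in any remaining periods.

If the pilot estimate is not regular, or an instruction is undefined, the algorithm goes to step 5. It always stops at period $T$.

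## 3. Performance Analysis

### 3.1. Benchmark and Fluid Relaxation

Let $\mathrm{Rev}^*$ be the revenue of an optimal policy that knows the demand distribution. For a policy $\pi$, define
$$\mathrm{Regret}(\pi,d)=\mathrm E[\mathrm{Rev}^*]-\mathrm E[\mathrm{Rev}^\pi],\qquad \mathrm{Loss}(\pi,d)=TV(d)-\mathrm E[\mathrm{Rev}^\pi].$$
Lemma EC.5 shows that, uniformly near a regular instance,
$$\mathrm{Loss}-C\sqrt T\ \le\ \mathrm{Regret}\ \le\ \mathrm{Loss}+C.\tag{2}$$

### 3.2. Theoretical Results

**Theorem 1.** *Let the instance with mean demand $d^*$ be regular. There are a neighborhood of $d^*$ and a constant $C$ such that, for large $T$ and all demand distributions with means in that neighborhood, Staged Learning has regret at most*
$$C\log T\,(\log\log T)^N\ \text{ in class I},\qquad C\sqrt T\ \text{ in class II},\qquad CT^{2/3}\ \text{ in class III}.$$

**Theorem 2.** *Let the instance with mean demand $d^*$ be regular. Put $\gamma=1/2$ if it is in class II, and $\gamma=2/3$ if it is in class III. There is $\kappa>0$ such that, for every neighborhood $U'$ of $d^*$ and all large $T$, Bernoulli demand gives*
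$$\inf_\pi\ \sup_{d\in U'}\ \mathrm{Regret}(\pi,d)\ \ge\ \kappa T^\gamma .$$

The proofs are in the E-companion. Their common idea is that an exposed stock-out forces the retailer to commit on the basis of a forecast of later demand. In class I there is no such commitment, and errors are corrected as they appear. In class II the forecast concerns price vectors that the plan has already used, so it is accurate to order $T^{-1/2}$. In class III it concerns a vector that is costly to test in time. Testing it $m$ times costs order $m$ and leaves an error worth order $T/\sqrt m$.

**Remark 1.** The constants depend on the instance, and we claim no lower bound in class I. Solving $\mathsf{FL}$ by enumerating polytopes takes exponential time in general. Section 4.1 gives an important case in which one linear program suffices.

### 3.3. Two-Color Example

Two colors have separate stocks and a common price of $30$, $20$ or $10$. Each color has mean demand $0.1$, $0.2$ and $0.8$ at these prices. Fix $c_2=0.3$ and vary $c_1$.

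| $c_1$ | Stage 1 (both colors) | Stage 2 (color 2) | $(\lambda_1,\lambda_2,\mu)$ | Class |
|---|---|---|---|---|
| $0.05$ | $30$ for $1/2$ | $20$ for $1/4$; $10$ for $1/4$ | $(80/3,\,20/3,\,8/3)$ | I |
| $0.12$ | $30$ for $0.35$; $20$ for $0.425$ | $10$ for $0.225$ | $(15,\,5,\,4)$ | III |
| $0.25$ | $20$ for $5/6$; $10$ for $5/48$ | $10$ for $1/16$ | $(10,\,10/3,\,16/3)$ | II |

In each row, $\sum_{i\in W}d_{ik}(p_{ik}-\lambda_i)\le\mu$ for all $(k,W)$, with equality only at the three listed pairs. Both stocks and time are used up, and $G$ is nonsingular. Hence the listed plan is uniquely optimal and the instance is regular. The right side of (1) is $2$ in every row, which gives the stated classes.

In the middle row, color 1 must clear before the price drops to $10$. The split between $30$ and $20$ decides how much time is left for color 2, and the best split depends on the demand at $10$. Testing that price early sells color 1 too cheaply.

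## 4. Extensions and Further Applications

### 4.1. Price Ladders

Proposition 1 perturbs the prices, so it says nothing about a common price or a storewide discount. The next result covers these cases.

**Proposition 2.** *Suppose that each product has its own stock and that $p_{i1}>\dots>p_{iK}$ for every $i$. Then*
$$V(d)=\max\Big\{\sum_{i,k}p_{ik}s_{ik}:\ 0\le s_{ik}\le d_{ik}u_k,\ \ \sum_ks_{ik}\le c_i,\ \ \sum_ku_k\le1\Big\},\tag{3}$$
*and the instance is regular for almost every $(c,d)$.*

### 4.2. Bayesian Regret

**Corollary 1.** *Suppose that demand is Bernoulli and that the prior on $d$ has a density bounded away from zero near a regular instance. If that instance is in class II, every policy has Bayesian regret $\Omega(\sqrt T)$. If it is in class III, every policy has Bayesian regret $\Omega(T^{2/3})$.*

**Remark 2.** The corollary applies to the middle row of Section 3.3 with the uniform prior of Example 1 in Ferreira et al. (2018). Our fulfillment rules satisfy their conditions, so their Theorems 1 and 2 need an additional hypothesis on what happens after a stock-out.

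The step that fails is the bound on informed revenue by their linear program. Take one price vector, two products with unit prices and unit demand per period, and stocks $T/2$ and $T$. Their program gives $T$, while offering the vector throughout earns $3T/2$. The program is a valid bound, up to a constant, when the season ends at the first stock-out.

## 5. Conclusion

When selling continues after stock-outs, the cost of learning at a regular instance can be read from the optimal fluid plan. A rank inequality identifies the commitments that cannot be corrected later. The order in which price vectors first appear then decides whether those commitments cost $\sqrt T$ or $T^{2/3}$. Nonregular instances and substitution after stock-outs remain open.

---

# E-companion: Theoretical Analysis

Fix a regular instance $d^*$. Let $U$ be the box of Lemma EC.1, shrunk when needed, and let $U_0$ be the concentric box of half its width. Throughout, $T$ is large and $|\cdot|$ is the maximum norm. The positive constants $C$ and $\kappa$ may change between lines. They, and the constants in $O(\cdot)$, do not depend on $T$, the policy or the demand distribution with mean in $U$.

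For a vector indexed by $\mathcal B$, the subscripts $r$, $\le r$ and $>r$ select stages. Define
$$\lambda=G^{-\top}\rho_{\mathcal B},\qquad \Delta_{k,W}=\lambda\cdot g_{k,W}-\rho_{k,W},\qquad v_i=G^{-1}\bar a_i .$$
Thus $\Delta$ vanishes on $\mathcal B$.

A period has *pair* $(k,W)$ if $p_k$ is offered and $W\neq\emptyset$ is the available set at its start. Other periods are *idle*. Let $n_{k,W}$ count the periods with pair $(k,W)$. A period is *off-plan* if it has a pair outside $\mathcal B$.

Let $\sigma\in\mathbb R^{\mathcal J}$ list the final stocks of the binding resources and, if time binds, the number of idle periods. Put
$$\Lambda=\#\{\text{off-plan periods}\}+\sum_{j\in\mathcal J}\sigma_j,\qquad \Lambda^*=\sum_{k,W}\Delta_{k,W}n_{k,W}+\lambda\cdot\sigma .$$

Finally, let $X_{ik}(t)$ be the demand for product $i$ under $p_k$ up to period $t$. Let $\xi$ be the largest deviation, over $i,k,t$, of $X_{ik}(t)$ from $d_{ik}$ times the number of offers of $p_k$ up to $t$. Doob's inequality gives $\mathrm E\xi\le C\sqrt T$. Azuma's inequality makes $\{\xi>\kappa T\}$ exponentially unlikely.

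## EC.1. Proof of Theorem 1

Let $d\in U_0$. By (2), it suffices to bound the loss.

Consider the event that, for all $i,k,n$ and every block of $n$ consecutive offers of $p_k$, the demand for $i$ is within $2\sqrt{nL}$ of $nd_{ik}$. By Hoeffding's inequality its complement has probability $O(1/T)$ and contributes $O(1)$. We work on this event.

From the end of the pilot on, $|\hat d-d|\le2/\sqrt\omega$, so $\hat d\in U$. The algorithm therefore records the correct stages, binding constraints and class. Also $\eta=\frac12\min_{\mathcal B}x(d)+o(1)$.

**Part (I): Classes II and III.** Execute $x(d)$ in continuous time with mean demand, ordering the prices within each stage as the algorithm does. This execution earns $TV(d)$.

Let $e$ be the number of periods before stage 1, plus $T|\hat x-x(d)|+1$. Both schedules consist of boundedly many constant-price segments, and corresponding endpoints differ by $O(e)$. Their cumulative demands therefore differ by $O(e+\xi)$. By Lemma EC.3, the algorithm earns at least $TV(d)-C(e+\xi)$.

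In class III every vector has been sampled at least $T^{2/3}$ times, and $x(\cdot)$ is Lipschitz on $U$. Hence $e$ contributes $O(T^{2/3})$ in expectation.

In class II, Lemma EC.4(c) shows that $x_r(\cdot)$ depends only on the vectors used in stages $1,\dots,r$. Each has been offered at least $\lfloor\eta T\rfloor$ times when $\hat x_r$ is computed. Hence $T|\hat x-x(d)|\le C\xi$, and the loss is $O(\sqrt T)$.

**Part (II): Class I.** Write $h_r=L\omega^r$ and $y=G(d)^{-1}b(t)$. We prove by induction that, at the start of stage $r$:

- the available set is $W_r$;
- $y_{<r}=O(h_{r-1})$ and $y_{\ge r}=Tx_{\ge r}(d)+o(T)$;
- the counts of earlier stages are $Tx_{<r}(d)+o(T)$, and there have been $O(h_r)$ off-plan periods.

This holds after the pilot.

Suppose a period has pair $(k,W_r)\in\mathcal B$ and its demand $D$ for products in $W_r$ is fully served. Then $y_{k,r}$ falls by one, and $y$ changes further by
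$$-\sum_{i\in W_r}(D_i-d_{ik})v_i.$$
By Lemma EC.4(a), these $v_i$ vanish on stages before $r$. So $y_{<r}$ stays fixed during steps (a) and (b), and $y_{>r}$ changes by $o(T)$. After step (a), every entry of $y_r$ is of order $T$.

The estimation error in step (b) is
$$\hat y-y=-\sum_{s=1}^R\sum_{k\in\mathcal K_s}y_{k,s}\sum_{i\in W_s}(\hat d_{ik}-d_{ik})\,v_i(\hat d).$$
Terms with $s>r$ vanish on stage $r$, again by Lemma EC.4(a). For $k\in\mathcal K_r$ the estimates are accurate to $O(\sqrt{L/T})$. With $u=|y_r|$, we get
$$\hat y_r-y_r=O\big(u\sqrt{L/T}+h_{r-1}\big).$$
One round of step (b) therefore replaces $y_r$ by
$$y_r/2+O\big(\sqrt{uL}+h_{r-1}\big).$$

As long as the entries of $y_r$ are comparable and $u\ge h_r/2$, the relative error in a round is $O(\sqrt{L/u}+h_{r-1}/u)$. Since $u$ falls geometrically, these errors sum to $O(\omega^{-1/2})$. By induction over the rounds, the entries stay comparable, and the loop ends with each of them of order $h_r$.

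We must check that demand is indeed fully served during (a) and (b). Every entry of $y_r$ stays above $\kappa h_r$, and $y_{>r}$ stays positive. Since $b(t)=Gy$, each binding resource used by $W_r$ has stock at least $\kappa h_r-O(h_{r-1})$, which tends to infinity. The same holds for the remaining time if time binds. All counts are at most $Tx(d)+o(T)$, so nonbinding constraints have room of order $T$. Thus no product of $W_r$ runs out, and the season does not end.

Now let $r<R$. By (P3), each product of $W_r\setminus W_{r+1}$ uses a binding resource that no later stage uses. Its stock is $O(|y_{\le r}|)=O(h_r)$. Since $h_r/L\to\infty$, step (c) ends within $O(h_r)$ periods, and it changes $y$ by $O(h_r)$. The resources used by $W_{r+1}$ still have stock of order $T$. This completes the induction.

After the last stage $y=O(h_R)$, so $b(t)=O(h_R)$ and $\Lambda=O(h_R)$. Lemma EC.2(a) and $R\le N$ finish the proof. ∎

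## EC.2. Proof of Theorem 2 and Corollary 1

We find indices $i,l$ and a sequence $\delta_T\to0$ with the following property. For $d\in U_0$, let $d'$ be obtained by adding $\delta_T$ to $d_{il}$. Then every policy satisfies
$$\mathrm{Regret}(\pi,d)+\mathrm{Regret}(\pi,d')\ge\kappa T^\gamma.\tag{EC.1}$$
Taking $d=d^*$ proves Theorem 2. Integrating over a small box of values of $d$ proves Corollary 1, because regret is nonnegative.

We may assume that $\pi$ never offers the shut-off price. Otherwise, skip those periods and offer $p_1$ in the periods freed at the end. This cannot lower revenue.

For the stock-out $r$ chosen below, let $\tau$ be the first period at whose end some product of $W_r$ is unavailable, with $\tau=T$ if there is none. No period after $\tau$ has a pair from stages $1,\dots,r$. Thus $n_{\le r}$ is known at time $\tau$.

**Part (I): Class III.** Choose an exposed $r$ and a vector $l\in\mathcal K_{r+1}$ that is not used in stages $1,\dots,r$. By Lemma EC.4(a), some $i\in W_{r+1}$ has $(v_i)_{\le r}\ne0$ at $d^*$, and hence on a small $U$.

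Let $\delta_T=\epsilon T^{-1/3}$ for a small constant $\epsilon$. Lemma EC.4(b) gives
$$T\,|x_{\le r}(d')-x_{\le r}(d)|\ge\kappa\epsilon T^{2/3}.\tag{EC.2}$$

Put $m=\lceil T^{2/3}\rceil$. Let $E$ be the event that $p_l$ is offered fewer than $m$ times by $\tau$, and that $n_{\le r}$ is closer to $Tx_{\le r}(d)$ than to $Tx_{\le r}(d')$.

This event is determined by the history stopped at $\tau$ or at the $m$-th offer of $p_l$, whichever is first. The Kullback–Leibler divergence between the two laws of that history is at most $Cm\delta_T^2$. For small $\epsilon$ this is at most $1/8$, so Pinsker's inequality gives
$$\mathrm P_d(E^c)+\mathrm P_{d'}(E)\ge3/4.$$

Every offer of $p_l$ up to $\tau$ is off-plan. Combining this with (EC.2) and Lemma EC.2(b), we have $\Lambda+\xi+1\ge\kappa T^{2/3}$ on $E^c$ under $d$, and on $E$ under $d'$. By Lemma EC.2(a), the two losses sum to at least $\kappa T^{2/3}-C\sqrt T$. Inequality (2) now gives (EC.1).

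**Part (II): Class II.** Let $r$ be the *first* exposed stock-out, and take any $l\in\mathcal K_{r+1}$. By Lemma EC.4(a), there is $i\in W_{r+1}$ such that, on a small $U$,
$$(v_i)_{<r}=0,\qquad |(v_i)_r|\ge\kappa.\tag{EC.3}$$
Let $\delta_T=H/\sqrt T$, with $H$ a large constant chosen at the end. Until then, $C$, $\kappa$ and $O(\cdot)$ do not depend on $H$. We may assume $\mathrm{Regret}(\pi,d)\le\sqrt T$, since otherwise (EC.1) holds.

*Step 1: The learner commits as if demand were $d$.* By (2) and Lemma EC.2(a), $\mathrm E_d\Lambda\le C\sqrt T$. Let $E$ be the event that each of the following is at most $C_0\sqrt T$:

- $|n_{\le r}-Tx_{\le r}(d)|$;
- the number of off-plan periods up to $\tau$;
- the demand deviation $\xi$ up to $\tau$, measured relative to $d$.

By Lemma EC.2(b) and Markov's inequality, $\mathrm P_d(E)\ge1/2$ for a suitable constant $C_0$. The divergence between the laws of the whole history under $d$ and $d'$ is at most $CH^2$. Therefore $\mathrm P_{d'}(E)\ge\kappa_H$ for some $\kappa_H>0$ independent of $T$.

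From now on demand has mean $d'$, and $G$, $\lambda$, $\rho$ and $v_i$ are evaluated at $d'$ unless marked otherwise. On $E$,
$$b(\tau)=G(d)\,\big(0,Tx_{>r}(d)\big)+O(\sqrt T).$$
Put $y=G^{-1}b(\tau)$. Let $\zeta\ge\kappa$ be the sum of $x_{l,s}(d)$ over stages $s>r$ with $l\in\mathcal K_s$ and $i\in W_s$. Then
$$y=\big(0,Tx_{>r}(d)\big)-H\zeta\sqrt T\,v_i+O(\sqrt T).$$
By (EC.3), on $E$ we have
$$|y_{<r}|\le C\sqrt T,\qquad(\kappa H-C)\sqrt T\le|y_r|\le C(H+1)\sqrt T.\tag{EC.4}$$

*Step 2: The commitment is costly.* Use a superscript $+$ for quantities accrued after $\tau$, including the terminal vector $\sigma$. Since $n^+_{\le r}=0$, Lemma EC.2(c) gives $|y_r|\le C(\Lambda^++\xi^++1)$. So on $E$,
$$\mathrm E[\Lambda^+\mid\mathcal H_\tau]\ge(\kappa H-C)\sqrt T,$$
where $\mathcal H_\tau$ is the history up to $\tau$.

On $E$, the part of $\Lambda^*$ accrued by $\tau$ is $O(\sqrt T)$. Also $\Lambda^*\ge\kappa\Lambda\ge\kappa\Lambda^+$, outside an event of exponentially small conditional probability. Lemma EC.2(c) therefore gives, on $E$,
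$$\mathrm E[\text{revenue of }\pi\text{ after }\tau\mid\mathcal H_\tau]\le\lambda\cdot b(\tau)-(\kappa H-C)\sqrt T.\tag{EC.5}$$

*Step 3: An informed retailer postpones.* Put $m=\lceil T^{3/4}\rceil$. We define an informed policy $\pi'$ that runs a copy of $\pi$ with its own clock and inventory.

Ordinarily $\pi'$ offers the price chosen by the copy and passes it the observed demand. For each $k\in\mathcal K_r$, however, it *skips* the first $m$ periods in which the copy has pair $(k,W_r)$. For a skipped period it draws the demand from the known distribution and uses no real time. The copy's history has the same law as that of $\pi$.

From the first skip until $\tau$, the available set is $W_r$ in both systems. When the copy reaches $\tau$, the real system therefore differs from it, up to $O(1)$, only by the time, consumption and revenue of the skipped periods. Let $\xi^{\mathrm s}$ be the largest deviation of the cumulative skipped demands from their means, so that $\mathrm E\xi^{\mathrm s}\le C\sqrt m$. Put
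$$E'=E\cap\{\xi^{\mathrm s}\le\sqrt T\}.$$
Then $\mathrm P_{d'}(E')\ge\kappa_H/2$ for large $T$.

*Outside $E'$,* the policy now offers the skipped prices and then resumes following the copy. Compare this with the same sequence of periods in which the postponed periods carry their simulated demands. Close each product where the copy closes it, placing closings at $\tau$ after the postponed periods. This is an $O(1)$-run in the sense of Lemma EC.3, and it earns the copy's revenue up to $O(1)$. The two demand paths differ only through the postponed periods. By Lemma EC.3, this case costs $\pi'$ at most $C\sqrt m$ in expectation relative to $\pi$.

*On $E'$,* all $m|\mathcal K_r|$ skips have occurred. Let $b^{\mathrm{real}}$ be the real remaining state. Form $\tilde y$ from $y$ by adding $m$ to each entry of stage $r$ and setting earlier stages to zero. By (EC.4),
$$\tilde y\ge0,\qquad G\tilde y=b^{\mathrm{real}}+O(\sqrt T).$$
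The nonbinding constraints have room of order $T$.

The policy offers the prices of $\tilde y$ stage by stage, cutting off any overrun of the season, which is $O(\sqrt T)$. The execution of $\tilde y$ with mean demand is an $O(\sqrt T)$-run for the real stocks. By Lemma EC.3, the conditional expected revenue from this point on is at least
$$\rho_{\mathcal B}\cdot\tilde y-C\sqrt T\ \ge\ \lambda\cdot b^{\mathrm{real}}-C\sqrt T.$$
The skipped pairs have $\Delta=0$ and $\xi^{\mathrm s}\le\sqrt T$. Their simulated revenue thus equals $\lambda\cdot(b^{\mathrm{real}}-b(\tau))+O(\sqrt T)$. Hence the conditional expected total revenue of $\pi'$ is at least the copy's revenue up to $\tau$, plus $\lambda\cdot b(\tau)-C\sqrt T$.

Compare this with (EC.5), and choose $H$ so large that $\pi'$ gains at least $\sqrt T$ on $E'$. Then
$$\mathrm{Regret}(\pi,d')\ge\mathrm E[\mathrm{Rev}^{\pi'}]-\mathrm E[\mathrm{Rev}^\pi]\ge\tfrac12\kappa_H\sqrt T-CT^{3/8},$$
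which proves (EC.1). ∎

## EC.3. Proofs of the Propositions

**Proof of Proposition 1.** For a plan $x$, put $z_{ik}=\sum_{W\ni i}x_{k,W}$. The distinct vectors $z_i=(z_{ik})_k$ are the partial sums of the stages of $x$, so $z$ determines $x$. The revenue is $\sum_{i,k}p_{ik}d_{ik}z_{ik}$.

For fixed $c$ and $d$, the polytopes of plans have finitely many vertices, and these do not depend on $p$. For almost every $p$, distinct vertices have distinct revenues. The optimal plan is then unique.

At a unique optimum, the support columns restricted to the binding rows are linearly independent, and their span contains $b$. If there were more rows than columns, $b$ would lie in one of finitely many proper subspaces determined by $d$ and the consumption matrix. This happens only for a null set of $c$. ∎

**Proof of Proposition 2.** Every plan gives a feasible point of (3), with $u_k=\sum_Wx_{k,W}$ and $s_{ik}=d_{ik}z_{ik}$. Conversely, given $u$, the unique best $s$ fills each stock from the highest price down. It is realized by the plan that offers $p_1,\dots,p_K$ in this order. This proves (3).

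By the preceding proof, it remains to show that the optimal $s$ is unique for almost every $(c,d)$. Let $(\lambda,\mu)\ge0$ be optimal for the dual of (3). The dual minimizes $\lambda\cdot c+\mu$ subject to
$$\sum_id_{ik}(p_{ik}-\lambda_i)^+\le\mu\qquad\text{for all }k.$$
If $\mu=0$, then $\lambda_i\ge p_{i1}$ for all $i$. All stock is then sold at the top price, and $s$ is unique.

Suppose $\mu>0$, and let $q$ products have $\lambda_i\notin\{0,p_{i1},\dots,p_{iK}\}$. The possible $(\lambda,\mu)$ form finitely many families with $q+1$ parameters. Each tight dual constraint determines one coordinate of its own vector $d_{\cdot k}$ from the other coordinates and $(\lambda,\mu)$. So the set of $d$ that admits $q+2$ tight constraints has dimension less than $NK$, and is null.

By complementary slackness, an optimal $u$ is supported on the tight constraints. It satisfies $\sum_ku_k=1$, and $\sum_{k:p_{ik}>\lambda_i}d_{ik}u_k=c_i$ for each of the $q$ products. For almost every $c$, these $q+1$ equations are independent whenever they are solvable. There are at most $q+1$ unknowns, so $u$ is unique, and hence so is $s$. ∎

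## EC.4. Lemmas

For a plan $x$ with inventory rates $c'$, let $b'$ be the corresponding right-hand side on $\mathcal J$. Let $\nu(x)$ be the mass of $x$ outside $\mathcal B$ plus its total slack in the rows $\mathcal J$.

**Lemma EC.1.** *There are a closed box $U\subset(0,1)^{NK}$ centered at $d^*$ and $\kappa>0$ such that, for $d\in U$ and $|c'-c|\le\kappa$, every plan for $(d,c')$ satisfies*
$$\lambda\cdot b'-\rho\cdot x\ge\kappa\,\nu(x).\tag{EC.6}$$
*Every $d\in U$ is regular with the same $\mathcal B$, $\mathcal J$ and class, and $V(d)=\lambda\cdot b$.*

*Proof.* The left side of (EC.6) equals
$$\sum_{k,W}\Delta_{k,W}x_{k,W}+\sum_{j\in\mathcal J}\lambda_j\,\mathrm{slack}_j.$$
We treat each of the finitely many polytopes of plans in turn.

Suppose the polytope contains $x(d^*)$ at $(d^*,c)$. Then that point is a nondegenerate vertex and the unique maximizer. So $\Delta_{k,W}>0$ for every pair outside $\mathcal B$ that the polytope allows. Also $\lambda_j>0$ for every $j\in\mathcal J$ whose slack the polytope does not force to zero. These strict inequalities persist nearby and give (EC.6).

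Otherwise, at $(d^*,c)$ the polytope is empty or has maximum strictly below $V(d^*)$. By compactness, it stays empty nearby, or its maximum stays below $\lambda\cdot b'$ by a fixed margin. Since $\nu$ is bounded, (EC.6) follows.

Finally, $G(d)^{-1}b$ remains a plan with the same support and binding rows. It is the only plan with $\nu=0$, and its value is $\lambda\cdot b$. The class depends only on $\mathcal B$ and $\mathcal J$. ∎

**Lemma EC.2.** *For $d\in U$ and every policy, the following hold.*

*(a) $\mathrm{Loss}=\mathrm E\Lambda^*+O(1)$ and $|\Lambda^*|\le C\Lambda$. If $\xi\le\kappa T$, then $\Lambda^*\ge\kappa\Lambda$. Consequently,*
$$\kappa\,\mathrm E\Lambda-C\le\mathrm{Loss}\le C(\mathrm E\Lambda+1).$$

*(b) $n_{\mathcal B}=Tx(d)+O(\Lambda+\xi+1)$.*

*(c) If $\tau$ is a stopping time with no idle period up to $\tau$, then*
$$n^+_{\mathcal B}=G^{-1}b(\tau)+O(\Lambda^++\xi^++1),$$
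*and the conditional expected revenue after $\tau$ is $\lambda\cdot b(\tau)-\mathrm E[\Lambda^{*+}\mid\mathcal H_\tau]+O(1)$.*

*Proof.* An available product has all its demand served, except possibly in its last available period. Up to a total error of $O(1)$, a period with pair $(k,W)$ therefore earns $\rho_{k,W}$ and consumes $g_{k,W}$ in conditional expectation. Summing $\rho=\lambda\cdot g-\Delta$ over the periods gives the revenue identities in (a) and (c).

Along each path,
$$\sum_{k,W}n_{k,W}\,g_{k,W}+\sigma=Tb+O(\xi+1).$$
Applying $G^{-1}$ gives (b). The same argument after $\tau$ gives the first part of (c). The bound $|\Lambda^*|\le C\Lambda$ is immediate.

For the lower bound on $\Lambda^*$, define $Tc'_j$ as $\sum_{k,W}n_{k,W}\sum_{i\in W}a_{ij}d_{ik}$ plus the final stock of resource $j$. Then $|c'-c|\le C(\xi+1)/T$.

The vector $n/T$ is a plan for $(d,c')$. Available sets are nested, and an unavailable product has an exhausted resource that no available product uses. For this plan, (EC.6) reads $\Lambda^*\ge\kappa\Lambda$. The exceptional event $\{\xi>\kappa T\}$ contributes $o(1)$ in expectation, because $\Lambda=O(T)$. ∎

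For given initial stocks $I_j$ and horizon $T'$, an *$\varepsilon$-run* consists of nondecreasing demand paths $X_{ik}$ starting at zero, and closing times $\tau_i\in[0,T']$. Its sales $S_{ik}(t)=X_{ik}(t\wedge\tau_i)$ must satisfy two conditions.

1. The total consumption of each resource $j$ is at most $I_j+\varepsilon$.
2. If $\tau_i<T'$, then some resource $j$ used by $i$ has consumption at least $I_j-\varepsilon$ by time $\tau_i$.

A real season is an $O(1)$-run, and its revenue is within $O(1)$ of the run's revenue. By (P3), a plan executed stage by stage with mean demand is a $0$-run, in whatever order the prices are offered within a stage. In that run the products of the last stage have $\tau_i=T'$.

**Lemma EC.3.** *If two $\varepsilon$-runs have the same stocks and horizon, and their demand paths differ by at most $\varepsilon$, then their revenues differ by at most $C\varepsilon$.*

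*Proof.* Number the products so that $\min(\tau_i,\tau_i')$ is nondecreasing. Put
$$\varepsilon_i=\sup_{t,k}|S_{ik}(t)-S'_{ik}(t)|,\qquad \bar\varepsilon_i=\varepsilon+\max_{h<i}\varepsilon_h,$$
with $\bar\varepsilon_1=\varepsilon$.

Suppose, by symmetry, that $\tau_i\le\tau_i'$. Up to time $\tau_i$, all products numbered $i$ or higher are open in both runs. So all sales differ by at most $\bar\varepsilon_i$ up to that time.

If $\tau_i<T'$, condition 2 shows that the second run has by then consumed at least $I_j-C\bar\varepsilon_i$ of some resource used by $i$. By condition 1, it can sell at most $C\bar\varepsilon_i$ further units of $i$. In either case $\varepsilon_i\le C\bar\varepsilon_i$. Induction on $i$ finishes the proof. ∎

**Lemma EC.4.** *For $d\in U$, the following hold.*

*(a) Stock-out $r$ is not exposed if and only if $(v_i)_{\le r}=0$ for all $i\in W_{r+1}$.*

*(b) $\partial x/\partial d_{il}=-z_{il}v_i$, where $z_{il}$ is the sum of $x_{l,s}$ over stages $s$ with $l\in\mathcal K_s$ and $i\in W_s$.*

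*(c) In classes I and II, $x_r(d)$ depends only on the demands under vectors in $\mathcal K_1\cup\dots\cup\mathcal K_r$.*

*Proof.* (a) The columns of the stages after $r$ are independent and lie in the span in (1). If stock-out $r$ is not exposed, they form a basis of that span. Then $G^{-1}\bar a_i$ is supported on those columns for each $i\in W_{r+1}$.

Conversely, suppose that their span contains each such $\bar a_i$. Then it also contains $e_0=g_{k,W_{r+1}}-\sum_{i\in W_{r+1}}d_{ik}\bar a_i$, where $k\in\mathcal K_{r+1}$. So the two sides of (1) are equal.

(b) Differentiate $G(d)x(d)=b$.

(c) If the plan never uses $l$, then $z_{il}=0$ for all $i$. Suppose it first uses $l$ in stage $s+1$, where $s\ge r$. Outside class III, stock-out $s$ is not exposed. Moreover $z_{il}\neq0$ only for $i\in W_{s+1}$. Parts (a) and (b) give $\partial x_r/\partial d_{il}=0$ throughout the box $U$. ∎

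**Lemma EC.5.** *For $d\in U$, we have $-C\le TV(d)-\mathrm E[\mathrm{Rev}^*]\le C\sqrt T$. Hence (2) holds.*

*Proof.* The left inequality is Lemma EC.2(a) applied to the informed optimal policy. For the right inequality, offer the prices of $Tx(d)$ stage by stage. The demand paths are within $O(\xi+1)$ of those of the plan executed with mean demand. By Lemma EC.3, the expected revenue is at least $TV(d)-C\sqrt T$. ∎
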